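# Sampling Ergodic Markov Models under Equalities that Can Exchange Letters: A Dichotomy, and the Hardness of Weak Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fixed Markov model conditioned on constraints $X_j=\sigma(X_i)$, where $\sigma$ ranges over a fixed group of permutations of the alphabet. We assume that the group can exchange any two letters. The symmetric group can, and so can the group of musical transpositions and inversions.

Our main result is a dichotomy for every stationary ergodic model with rational parameters, of any order, hidden or not. Either exact counting and perfect sampling are polynomial, or counting is NP-hard even within an exponential factor and approximate sampling is intractable unless NP = RP. The counting dichotomy extends to every finite language of nonnegative rational constraints that contains such a group. For every other group, some model on two of the letters is easy to sample and #P-hard to count. For the symmetric group we list the tractable models.

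We also show that exact inference is #P-hard for weakly ambiguous grammars given as input, a class previously claimed to be tractable.

## 1 Introduction

A Markov model controls how each letter depends on its recent past. It has no means of making one passage repeat a distant one. Such structure can be imposed by conditioning on hard constraints, and for deterministic finite automata this can be done exactly in polynomial time [2].

Rivaud and Pachet [1] studied two richer families of constraints: binary equalities and grammar membership. They gave #P-hardness results for both and proposed tractable sub-cases. They noted that an equality may be twisted by a permutation of the alphabet, so that a passage returns in transformed form. They left open how four tasks relate to each other: perfect sampling, almost perfect sampling, exact counting and approximate counting.

Exact counting is well understood, since every finite nonnegative constraint language is either polynomial or #P-hard [3, 4, 5]. But #P-hardness does not rule out approximation, as the ferromagnetic Ising model shows [6]. The closest classifications of approximate counting cover unweighted Boolean languages [7], languages that contain all unary weights [8], and Boolean languages that contain suitable ones [9]. They involve a middle class built around #BIS, the problem of counting independent sets in bipartite graphs, whose complexity is still open [11]. For homomorphisms to a fixed graph without trivial components, the general lower bound is also #BIS-hardness [10].

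In this paper we show that twisted equalities remove both the middle class and the difference between exact and approximate counting. Assuming NP ≠ RP, the four tasks are tractable for exactly the same ergodic models if and only if the allowed permutations can exchange any two letters (Theorems 1 and 4). We make no assumption on the alphabet size, the order, the zero transitions or the availability of unary weights. When all permutations are allowed, the tractable models are the i.i.d. ones and one linear family on four letters (Theorem 3).

We then turn to grammars. Every context-free grammar becomes weakly ambiguous after padding (Theorem 5). So the polynomial algorithm claimed for that class in [1] cannot be correct unless FP = #P.

## 2 Sampling Markov Sequences under Permutation Equalities

**Source:** Let $A$ be a finite alphabet. A *source* $\mathcal M$ is a process $X_i=\mathrm{out}(Y_i)$ with values in $A$, where $(Y_i)$ is a stationary, irreducible, aperiodic finite Markov chain with rational transition matrix. This includes ergodic Markov models of any order and ergodic hidden Markov models. Some letters may have probability zero. We write
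$$f_m(x_1,\dots,x_m)=\mathbb P(X_1=x_1,\dots,X_m=x_m).$$

**Permutation equalities:** Fix a group $\Gamma$ of permutations of $A$. An input is a length $n$ in unary and a set $\mathcal E$ of constraints $X_j=\sigma(X_i)$, with $\sigma\in\Gamma$ and $1\le i,j\le n$. We allow $i=j$.

The group is *generously transitive* if for all $a,b\in A$ some $\sigma\in\Gamma$ satisfies $\sigma(a)=b$ and $\sigma(b)=a$. The maps $x\mapsto c\pm x$ on $\mathbb Z_{12}$ form such a group, since $x\mapsto a+b-x$ exchanges $a$ and $b$.

- The pair $(\mathcal M,\Gamma)$ is *easy* if $\mathbb P(\mathcal E)$ is computable exactly in polynomial time and, when it is positive, $\mathbb P(\cdot\mid\mathcal E)$ can be sampled perfectly in expected polynomial time.
- It is *hard* if two things hold. For some $c>0$, approximating $\mathbb P(\mathcal E)$ within a factor $2^{cn}$ is NP-hard. Also, unless NP = RP, no polynomial-time algorithm samples $\mathbb P(\cdot\mid\mathcal E)$ within total variation distance $1/2$ on all inputs with $\mathbb P(\mathcal E)>0$.

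**Definable functions:** Let $\mathcal F$ be a family of functions $A^r\to\mathbb Q_{\ge0}$ of various arities. An *instance* $J$ applies functions of $\mathcal F$ to tuples of variables. The weight of an assignment is the product of these values, and $Z(J)$ is the sum of all weights. Summing over only some of the variables gives a *definable* function of the others.

We identify a permutation $\sigma$ with the indicator of $y=\sigma(x)$, and all our families contain $\Gamma$. Definable functions are then closed under pointwise products, matrix products, identification of variables and substitution of $\sigma(x)$ for $x$. A *pin* is the indicator of a single letter. A function is *definable with pins* if it is definable once all pins are added to $\mathcal F$.

**Balance:** A nonnegative matrix is *block-rank-one* if any two rows whose supports meet are proportional. The family $\mathcal F$ is *balanced* if every definable function $g(u,v)$ of two tuples of variables is a block-rank-one matrix. We use the following result.

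**Theorem 0** (Cai, Chen and Lu [5]). *Let $\mathcal F$ be finite. If $\mathcal F$ is balanced, then $Z$ is computable in polynomial time. Otherwise computing $Z$ is #P-hard.*

We call $(\mathcal M,\Gamma)$ balanced if $\Gamma\cup\{f_1,f_2,\dots\}$ is balanced. Our main results show that the same criterion governs approximation.

**Theorem 1.** *Let $\mathcal M$ be a source and let $\Gamma$ be generously transitive. If $(\mathcal M,\Gamma)$ is balanced, it is easy. Otherwise it is hard.*

**Theorem 2.** *Let $\mathcal F$ be a finite family of nonnegative rational functions that contains a generously transitive group. If $\mathcal F$ is balanced, $Z$ is computable in polynomial time. Otherwise there is $c>0$ such that approximating $Z$ within a factor $2^{cs}$ is NP-hard, where $s$ is the number of variables and constraints.*

Several tools in the proofs are standard. Gram matrices and interpolation come from exact counting [12, 13]. Reductions from Max-Cut by amplifying weights are used for valued constraints [14], and pinning by amplification appears in [7, 10]. The new step is Lemma 1: a smallest obstruction to balance inherits a transitive symmetry from $\Gamma$. That symmetry lets us reverse the sign of its interaction.

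### 2.1 The unbalanced case is NP-hard

**Witnesses:** A *witness* is a symmetric matrix $M$ indexed by $A^k$ that is definable with pins, has rank at least two, and has support $U\times U$ for some $U\subseteq A^k$. The group $\Gamma^k$ acts on $A^k$ coordinatewise. The witness is *transitive* if
$$\Lambda=\{\gamma\in\Gamma^k:\gamma U=U\}$$
acts transitively on $U$.

**Lemma 1.** *If $\Gamma$ is generously transitive and $\mathcal F\supseteq\Gamma$ is not balanced, then $\mathcal F$ has a transitive witness.*

*Proof.* Take a definable matrix $g$ with two non-proportional rows $u_1,u_2\in A^k$ whose supports meet. Let $K=gg^{\mathsf T}$. Let $U$ be the connected component of $u_1$ in the graph of positive entries of $K$. It contains $u_2$.

The block of $K$ on $U$ is symmetric, has a positive diagonal, and has rank at least two. For $s=|A|^k$, the matrix power $K^s$ is therefore positive on $U\times U$ and has the same rank there. Hence
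$$(x,y)\mapsto K^s(u_1,x)\,K^s(x,y)\,K^s(u_1,y)$$
is a witness.

Now choose a witness $M$ on $A^k$ for which $U$ is as small as possible. Let $u,u'\in U$ index non-proportional rows of $M$. By generous transitivity in each coordinate, some $\gamma\in\Gamma^k$ exchanges $u$ and $u'$. Writing $M^2$ for the matrix square, put
$$M'(x,y)=M(\gamma x,\gamma x)\,M^2(x,y)\,M(\gamma y,\gamma y).$$

This matrix is symmetric and definable with pins. Its support is $U'\times U'$, where $U'=U\cap\gamma^{-1}U$ contains $u$ and $u'$. Its principal minor on $\{u,u'\}$ is nonzero, by the strict Cauchy–Schwarz inequality. So $M'$ is a witness. Minimality gives $U'=U$, that is, $\gamma\in\Lambda$.

Thus any two points of $U$ with non-proportional rows lie in one orbit of $\Lambda$. The rows fall into at least two proportionality classes, so there is only one orbit. ∎

**Lemma 2.** *Let $\Gamma$ be transitive and let $\mathcal F\supseteq\Gamma$ have a transitive witness. There is a constant $C$ such that, for every constant $D>1$, an NP-hard promise problem reduces in polynomial time to triples $(J,N,\tau)$ with the following properties. Here $N\ge1$ is an integer and $\tau>0$ is rational.*

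1. *$J$ is an instance over a fixed finite part of $\mathcal F$. It has $O(N)$ variables and constraints, and $Z(J)>0$.*
2. *$Z(J)\ge D^N\tau$ on yes-inputs, and $Z(J)\le\tau$ on no-inputs.*
3. *$J$ has a set of at most $CN$ main variables. For an assignment $\xi$ of these, the total weight $W(\xi)$ of its extensions is computable in polynomial time.*

*Proof.* We reduce from Max-Cut. There is $\alpha>0$ such that, given a cubic multigraph $G$ on $N$ vertices and an integer $h$, it is NP-hard to distinguish $\mathrm{mc}(G)\ge h$ from $\mathrm{mc}(G)\le h-\alpha N$ [15]. Let $M$, $U$, $\Lambda$ be as in the definition of a transitive witness.

**Reciprocals:** By transitivity, the product of $M(\gamma x,\delta y)$ over all $(\gamma,\delta)\in\Lambda^2$ is a positive constant on $U\times U$. Omit the factor with $\gamma=\delta=1$. What remains is a function $R$, definable with pins, that has support $U\times U$ and is proportional to $1/M$ there.

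Let $\varphi=\log M$ on $U\times U$. Call a function of variables ranging over $U$ *admissible* if it is a real linear combination of $1$ and of terms $\varphi(\cdot,\cdot)$ whose arguments are variables or fixed points of $U$. Suppose the coefficients of the $\varphi$-terms are integers. Then the exponential of the function is realized, up to a positive constant, by a product of copies of $M$ and $R$. A factor $M(x,x)R(x,x)$ confines a variable $x$ to $U$.

**Two edges of a polytope:** Fix $o\in U$ and put
$$b(x,y)=\varphi(x,y)-\varphi(x,o)-\varphi(o,y)+\varphi(o,o).$$
The function $b$ is symmetric. It is not identically zero, because $M$ has rank at least two.

Let $r(x)=b(x,\cdot)\in\mathbb R^U$, let $V$ be the span of these vectors, and let $P$ be their convex hull. The formula $B(r(x),r(y))=b(x,y)$ defines a nonzero bilinear form on $V$. Indeed, a linear relation among the $r(x)$ is a relation among the rows of $b$, and by symmetry also among its columns.

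Since $r(o)=0$ lies in $P$, the directions of the edges of $P$ span $V$. So there are edges $[p_0,p_1]$ and $[q_0,q_1]$ of $P$ with
$$\kappa=\tfrac12\,|B(p_1-p_0,\,q_1-q_0)|>0.$$
Their endpoints are among the $r(x)$. Choose affine functions $\ell$ and $\ell'$ that are at most $0$ on $P$ and vanish on $P$ exactly along the first and the second edge respectively. The functions $\ell(r(x))$, $\ell'(r(y))$ and
$$\psi(x,x',y)=B\Big(r(x)-r(x'),\ r(y)-\tfrac{q_0+q_1}{2}\Big)$$
are admissible.

**Encoding a cut:** Orient the edges of $G$ arbitrarily. Take a variable $x_v\in U$ for each vertex and a variable $y_e\in U$ for each edge. Put
$$\Phi=\sum_{e=(u,v)}\psi(x_u,x_v,y_e)+\beta\sum_v\ell(r(x_v))+\beta\sum_e\ell'(r(y_e)).$$

Each variable occurs in at most three $\psi$-terms, and $U$ is finite. So for a large constant $\beta$, every maximizer has $r(y_e)\in[q_0,q_1]$ and $r(x_v)=p_0+t_v(p_1-p_0)$ with $t_v\in[0,1]$.

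The best choice of $y_e$ then makes its $\psi$-term equal to $\kappa|t_u-t_v|$. The sum of these terms is convex in $t$, so it is largest when every $t_v$ is $0$ or $1$. Therefore
$$\max\Phi=\kappa\,\mathrm{mc}(G).$$

Multiply each summand of $\Phi$ by an integer $L$, and round the coefficients of its $\varphi$-terms to integers. This changes each summand by an amount bounded independently of $L$. We obtain an instance $I$ with pins, of size $O(N)$. There are $|U|^{5N/2}$ choices for the $x_v$ and $y_e$, so
$$\big|\log Z(I)-L\kappa\,\mathrm{mc}(G)-c_LN\big|\le C_1N.\tag{2.1}$$
Here $c_L$ is a constant, and $C_1$ does not depend on $L$.

**Removing the pins:** Among the nonzero unary functions definable *without* pins, choose $w$ whose set $A_0$ of maximizers is smallest. Every unary function $g$ definable without pins is constant on $A_0$. Otherwise $w^tg$ would have fewer maximizers for large $t$.

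Fix $z_0\in A_0$. For each letter $a$, choose $\sigma_a\in\Gamma$ with $\sigma_a(z_0)=a$. Introduce one new variable $z$, and replace each pin $x=a$ of $I$ by $x=\sigma_a(z)$. Summing over all other variables gives a definable function $g(z)$ with $g(z_0)=Z(I)$. Hence $g=Z(I)$ on all of $A_0$.

We have $g\le e^{O(N)}$ everywhere, and $Z(I)\ge e^{-O(N)}$. Let $J$ be obtained by adding $t=t_LN$ copies of $w(z)$, for a large enough integer constant $t_L$. Then
$$w(z_0)^t\,Z(I)\ \le\ Z(J)\ \le\ (|A|+1)\,w(z_0)^t\,Z(I).$$
So (2.1) holds for $J$, with new constants $c'_L$ and $C_2$, and $C_2$ does not depend on $L$.

Choose $L$ with $L\kappa\alpha>2C_2+\log D+1$. Choose a rational $\tau$ such that $\log\tau$ exceeds $L\kappa(h-\alpha N)+(c'_L+C_2)N$ by an amount between $0$ and $N$. This gives properties 1 and 2.

The main variables are $z$ and the coordinates of all the $x_v$ and $y_e$. Once they are fixed, the remaining sum factors into sums of constant size. This gives property 3. ∎

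Lemmas 1 and 2, together with Theorem 0, prove Theorem 2.

**Unrolling an instance:** We now transfer the reduction to a single sequence. As in [1], the variables of an instance become sets of tied positions. Here the source is fixed, so we use its mixing to separate the constraints.

Let $J$ be an instance over $\Gamma\cup\{f_1,\dots,f_r\}$ with $m$ constraints of the form $f_j$. Its $\Gamma$-constraints split the variables into connected components. A component that meets no $f_j$-constraint is independent of the rest, and can be counted and sampled directly. We assume that such components have been removed.

**Lemma 3.** *There are constants $C_0$ and $\rho<1$ with the following property. Let $g$ be an integer with $\eta=C_0\rho^g<1$. In time polynomial in $|J|$ and $g$, we can build an input $\mathcal E$ of length at most $m(g+r)$, with $m$ marked windows of positions, such that:*

- *the assignments satisfying the $\Gamma$-constraints of $J$ correspond bijectively to the fillings of the windows that satisfy $\mathcal E$;*
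- *the probability of a filling is the weight of its assignment, times a factor between $(1-\eta)^m$ and $(1+\eta)^m$.*

*Proof.* Write the tuples of the $f_j$-constraints one after another as windows, and put $g$ unconstrained positions before each.

In each component choose a root variable that occurs in a window, say at position $i$. A spanning tree expresses every variable of the component as $\sigma(\text{root})$ for some $\sigma\in\Gamma$. Each occurrence of that variable, at a position $j$, gives a constraint $X_j=\sigma(X_i)$. Each $\Gamma$-constraint outside the tree gives a constraint $X_i=\sigma'(X_i)$. This yields the bijection.

Let $T$ be the transition matrix of $(Y_i)$ and $\pi$ its stationary law. By ergodicity, $|T^{g+1}(s,t)/\pi(t)-1|\le C_0\rho^g$ for all states $s,t$. So, given everything before a gap, the law of the next window is within a factor $1\pm\eta$ of $f_j$. Multiplying over the windows proves the claim. ∎

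**Lemma 4.** *If $\Gamma$ is transitive and $\Gamma\cup\{f_1,f_2,\dots\}$ has a transitive witness, then $(\mathcal M,\Gamma)$ is hard.*

*Proof.* Apply Lemma 2 with $D=32|A|^C$. Since $m=O(N)$, a constant gap $g$ keeps the factors of Lemma 3 between $2^{-N}$ and $2^N$. The length is then $n=O(N)$. An approximation of $\mathbb P(\mathcal E)$ within $2^N$ gives $Z(J)$ within $4^N$, which decides the promise problem.

For sampling, read the main variables $\xi$ from the sampled sequence and accept if $W(\xi)>\tau$. On a no-input $W(\xi)\le Z(J)\le\tau$, so we never accept.

On a yes-input, the law of $\xi$ under $\mathbb P(\cdot\mid\mathcal E)$ is at most $4^NW(\xi)/Z(J)$. Hence
$$\mathbb P\big(W(\xi)\le\tau\mid\mathcal E\big)\ \le\ 4^N|A|^{CN}D^{-N}\ \le\ \tfrac18 .$$
A sampler within distance $1/2$ makes us accept with probability at least $3/8$. This would give NP = RP. ∎

Lemmas 1 and 4 prove the hard half of Theorem 1.

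**Exact counting:** For *any* group $\Gamma$, if $(\mathcal M,\Gamma)$ is not balanced, then computing $\mathbb P(\mathcal E)$ exactly is #P-hard. Indeed, some finite subfamily is unbalanced, so Theorem 0 applies to it. Its values $Z(J)$ are at most exponential and have a known denominator with polynomially many bits. Lemma 3 with a polynomial gap approximates $Z(J)$ closely enough to recover it by rounding.

### 2.2 The balanced case is polynomial

For a nonnegative function $g$, let $g^{-1}$ equal $1/g$ on the support of $g$ and $0$ elsewhere.

**Lemma 5.** *A balanced family stays balanced when we add all pins and the function $g^{-1}$, for a definable $g$.*

*Proof.* A nonnegative matrix $H$ is block-rank-one exactly when
$$H_{uv}H_{u'v}\,\big(H_{uv}H_{u'v'}-H_{uv'}H_{u'v}\big)=0\quad\text{for all }u,u',v,v'.$$

Consider a matrix defined using $g^{-1}$, and replace each occurrence of $g^{-1}$ by $g^t$. The left side becomes a finite sum $\sum_j c_j\lambda_j^t$ with distinct $\lambda_j>0$. It vanishes for all integers $t\ge1$, because $g^t$ is definable. So every $c_j$ is zero, and the identity holds at $t=-1$.

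For pins, append a copy of each pinned variable to the row tuple. The pinned matrix is then a submatrix of a definable one, and so it is block-rank-one. ∎

**Lemma 6.** *Let $(\mathcal M,\Gamma)$ be balanced, and let $A_+$ be the set of letters of positive probability. There are partitions $\theta_0,\theta_1,\dots$ of $A_+$, each refining the previous one, with the following property. Given any $m$ preceding letters of positive probability, the law of the next letter is $f_1$ conditioned on a class of $\theta_m$. Moreover, the source is a Markov model of some finite order $d\ge1$, and $\theta_m=\theta_d$ for all $m\ge d$.*

*Proof.* Let $\theta_0$ have a single class. For $m\ge1$, view $f_{m+1}(u,a)$ as a matrix with rows $u\in A^m$. It is block-rank-one, so the supports of its nonzero rows form a partition $\theta_m$ of $A_+$. Its column sums are $f_1(a)$. Hence each nonzero row is proportional to $f_1$ on its support.

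The support of the row $bu$ is contained in that of the row $u$. So $\theta_{m+1}$ refines $\theta_m$, and the sequence is constant from some $d\ge1$ on. For $m\ge d$, a nonzero row $bu$ then has the same support as the row $u$. The two rows therefore give the same conditional law. ∎

**Algorithm:** By Lemma 6, for $n\ge d$,
$$f_n(x)=f_d(x_1,\dots,x_d)\prod_{i=d+1}^n f_{d+1}(x_{i-d},\dots,x_i)\,f_d^{-1}(x_{i-d},\dots,x_{i-1}).$$

So the probability of $\mathcal E$ together with any prescribed prefix is $Z(J)$, for an instance $J$ over $\Gamma$, $f_d$, $f_{d+1}$, $f_d^{-1}$ and the pins. This family is finite, and it is balanced by Lemma 5. Theorem 0 computes all these probabilities in polynomial time. Drawing the letters one at a time from their exact conditional laws gives a perfect sampler. This completes the proof of Theorem 1.

**Initial distribution:** For a model of order $d$ that is not hidden, stationarity is not needed. We may start from any rational law on the $d$-tuples of positive stationary probability. Lemma 3 is unaffected because its sequence begins with a gap. The algorithm handles the first $d$ letters with pins.

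### 2.3 The case of all permutations

For the symmetric group, which is the extension suggested in [1], the criterion becomes explicit.

**Theorem 3.** *Let $\Gamma$ be the group of all permutations of $A$. A source is easy in the following two cases, and hard in all others.*

1. *The source is i.i.d.*
2. *$|A|=4$ and, identifying $A$ with $\mathbb F_2^2$, every $f_m$ is uniform on an affine subspace of $\mathbb F_2^{2m}$.*

An example of the second case is $X_i=(B_i,B_{i+1})$, where the $B_i$ are independent fair bits. On alphabets of any other size, every dependence between letters makes sampling intractable unless NP = RP.

*Proof.* By Theorem 1, it suffices to show that these are exactly the balanced sources.

In case 1, a definable function factors over the components of its $\Gamma$-constraints, and within a component any one variable determines the others. Each factor is block-rank-one, and hence so is their tensor product.

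In case 2, all 24 permutations of $\mathbb F_2^2$ are affine. So every nonzero definable function is constant on an affine subspace and zero elsewhere. Such a matrix is block-rank-one.

Conversely, let the source be balanced and not i.i.d. Put $\theta=\theta_d$, as in Lemma 6. It has at least two classes. If they were all singletons, $d$ letters would determine the whole future. This is impossible, since by mixing a distant letter takes every value in $A_+$ with positive conditional probability. So there are distinct classes $S,S'$ and distinct letters $a,a'\in S$ and $b\in S'$.

**The alphabet has four letters:** The function
$$E(x,y)=\sum_u f_{d+1}(u,x)f_{d+1}(u,y)$$
is definable, and its support is the equivalence relation $\theta$. Let $\sigma$ be the transposition of $a$ and $b$. For a definable unary function $w$, consider the definable matrix
$$K_w(x,z)=\sum_y E(x,y)\,w(y)\,E(\sigma y,z).$$

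Suppose $w$ is positive at $a$, $a'$ and $b$. These three values of $y$ make $K_w$ positive on $S\times S'$, $S\times S$ and $S'\times S$. By balance it is also positive on $S'\times S'$. So $w$ is positive at some letter $b'\in S'$ other than $b$.

Taking $w=1$ shows that $|A|\ge4$. If $|A|\ge5$, then $\{a,a',b\}$ is the fixed set of a permutation. Its indicator is a definable $w$, which gives a contradiction. Hence $A=\{a,a',b,b'\}$, with $S=\{a,a'\}$ and $S'=\{b,b'\}$.

**The laws are uniform:** Each entry of $K_w$ now has a single nonzero term when $w$ is positive. In that case $K_w$ and $K_1$ are positive, so both have rank one. Their entrywise ratio then has rank one too, which says that $w(a)w(b)=w(a')w(b')$.

Apply this to $w=f_1\circ\gamma$ for every permutation $\gamma$. However $A$ is split into two pairs, the two products of values of $f_1$ agree. Therefore $f_1$ is uniform.

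Each $\theta_m$ is either $\theta$ or has a single class, so its classes have equal size. By Lemma 6 and induction, each $f_m$ is constant on its support.

**The supports are affine:** Call a relation definable if it is the support of a definable function. The partition $\theta$ consists of the level sets of a nonzero linear form on $\mathbb F_2^2$. Composing with linear bijections, the relation $\lambda(x)=\mu(y)$ is definable for any nonzero linear forms $\lambda,\mu$.

Let $\lambda_1,\lambda_2$ be the coordinate forms. The equation $\lambda(x)+\lambda(y)=\lambda(z)$ holds exactly when some $t\in A$ satisfies
$$\lambda_1(t)=\lambda(x),\qquad\lambda_2(t)=\lambda(y),\qquad(\lambda_1+\lambda_2)(t)=\lambda(z).$$
So the relation $x+y=z$ is definable.

Let $Q$ be the support of $f_m$. Then $\{(t,v):v\in Q,\ v+t\in Q\}$ is definable. For $x,y,z\in Q$ it contains $(0,y)$, $(0,z)$ and $(x+y,y)$. By balance it contains $(x+y,z)$. Thus $x+y+z\in Q$, and $Q$ is affine. ∎

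### 2.4 Other groups

The hypothesis on $\Gamma$ cannot be weakened if Theorem 1 is to cover all sources. Transitivity alone, such as musical transposition provides, is still enough for many sources, including all smoothed ones.

**Theorem 4.**

1. *If $\Gamma$ is not generously transitive, there is a first-order source, using two of the letters, for which exact counting is #P-hard, perfect sampling takes expected polynomial time, and counting has a fully polynomial randomized approximation scheme (FPRAS).*
2. *Let $\Gamma$ be transitive. A source is hard if every word has positive probability and the source is not i.i.d. It is also hard if every letter has positive probability and $X_1,X_j$ are dependent for infinitely many $j$.*

*Proof of 2.* In both situations there is a positive definable matrix $H$ of rank at least two whose columns are indexed by $A$. In the first, take a suitable $f_{m+1}$. In the second, take the joint law of $(X_1,X_j)$ for a suitable large $j$. Then $H^{\mathsf T}H$ is a witness with $U=A$ and $\Lambda=\Gamma$, and Lemma 4 applies.

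*Proof of 1.* Let $a,b$ be letters that $\Gamma$ cannot exchange. Take the chain on $\{a,b\}$ that moves from $a$ to $b$ with probability $1/6$, and always moves from $b$ to $a$. The support of $f_2$ is $\{aa,ab,ba\}$, so the source is unbalanced and exact counting is #P-hard.

**Reduction to independent sets:** On $\{a,b\}$, a constraint $X_j=\sigma(X_i)$ is a partial bijection other than the exchange. So it is a plain equality, or it fixes both letters, or it is unsatisfiable.

Merge equal positions into vertices, and join vertices that contain consecutive positions. The vertices carrying $b$ must form an independent set. Relative to the all-$a$ sequence, each position carrying $b$ contributes a factor at most $(1/6)/(5/6)^2<1/4$.

Fixed letters and loops are removed by deleting vertices, and any conflict is detected along the way. What remains is a weighted independent-set model. In it, a vertex $v$ made of $d_v$ positions has weight $\lambda_v\le4^{-d_v}$ and at most $2d_v$ neighbours.

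**Algorithm:** We use a recursion in the style of Anand and Jerrum [16]. To decide whether $v$ is occupied in the model on a vertex set $S$, repeat the following.

- With probability $1/(1+\lambda_v)$, answer no.
- Otherwise let $u_1,u_2,\dots$ be the neighbours of $v$ in $S$. Decide recursively whether $u_j$ is occupied in the model on $S\setminus\{v,u_1,\dots,u_{j-1}\}$, for $j=1,2,\dots$ If all answers are no, answer yes.

By induction on $|S|$, the second step succeeds with the probability $p$ that no neighbour of $v$ is occupied in the model on $S\setminus\{v\}$. So the procedure answers yes with probability $\lambda_vp/(1+\lambda_vp)$, which is the correct marginal.

**Complexity:** The second step runs at most $\lambda_v$ times in expectation. So a call makes at most $2d_v\lambda_v\le1/2$ direct recursive calls in expectation, and the whole recursion has at most two calls in expectation. Deciding the vertices one at a time gives a perfect sampler.

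Finally, the ratio of the partition functions on $S\setminus\{v\}$ and on $S$ is the probability that $v$ is unoccupied, which is at least $4/5$. Estimating these ratios and multiplying them gives an FPRAS. ∎

## 3 Sampling Markov Sequences under Weakly Ambiguous Grammars

For unambiguous context-free grammars, the probability that a Markov sequence is grammatical can be computed in polynomial time [1]. For product distributions, Amarilli, Monet, Raphaël and Salvati [17] show that this can be #P-hard already for a union of two unambiguous linear languages. Meel and de Colnet [18] give an FPRAS for the number of words of a given length in any context-free language.

A grammar is *weakly ambiguous* if its nonterminals generate pairwise disjoint languages. An exact algorithm running in time $O(n^4|G|^5)$ is claimed for this class in [1]. We show that the class is as hard as the general one.

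**Theorem 5.** *Given a grammar $G$ in Chomsky normal form, we can build in polynomial time a weakly ambiguous grammar $G'$ in Chomsky normal form, with one new letter $\#$, and positive integers $p,i_0,j_0$ such that*
$$L(G')=\{\#^{i_0}a_1\#^pa_2\#^p\cdots\#^pa_n\#^{j_0}\ :\ a_1\cdots a_n\in L(G)\}.$$
*Consequently, it is #P-hard to compute the probability that $n$ independent uniform letters form a word of a given weakly ambiguous grammar.*

*Proof.* The idea is to record the name of a nonterminal in the amount of padding at the two ends of its words.

Identify the nonterminals of $G$ with $\mathbb Z_m$. Fix a bijection $s\mapsto(s',s'')$ from $\{1,\dots,m^2\}$ to $\mathbb Z_m^2$. Put $p=m^2+1$ and $\chi(l,r)=l'+r''$. For a word $w$, let $\bar w$ be $w$ with $\#^p$ inserted between consecutive letters.

**Rules:** The grammar $G'$ has a nonterminal $N_{l,r}$ for all $l,r\in\{1,\dots,m^2\}$, with the rules

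- $N_{l,r}\to N_{l,s}N_{s,r}$, whenever $\chi(l,r)\to\chi(l,s)\,\chi(s,r)$ is a rule of $G$;
- $N_{l,r}\to Q_{p-l,a}H_r$, whenever $\chi(l,r)\to a$ is a rule of $G$.

The auxiliary rules, for $j\le m^2$, are $H_1\to\#$, $H_j\to H_{j-1}H_1$, $T_a\to a$ and $Q_{j,a}\to H_jT_a$.

**Languages:** Given $l,r$ and two nonterminals $B,C$ of $G$, exactly one $s$ satisfies $\chi(l,s)=B$ and $\chi(s,r)=C$. It is given by $s''=B-l'$ and $s'=C-r''$. At the junction of the two children, the paddings $\#^s$ and $\#^{p-s}$ add up to $\#^p$. By induction on derivations, in both directions,
$$L(N_{l,r})=\{\#^{p-l}\,\bar w\,\#^r\ :\ w\in L(\chi(l,r))\}.$$

A word of $L(N_{l,r})$ begins with exactly $p-l\ge1$ copies of $\#$ and ends with exactly $r\ge1$ copies, so it determines $(l,r)$. The auxiliary nonterminals generate the distinct single words $\#^j$, $a$ and $\#^ja$, none of which has this form. So $G'$ is weakly ambiguous. As its start symbol, take any $N_{l,r}$ such that $\chi(l,r)$ is the start symbol of $G$.

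**Complexity:** The words of length $n$ in $L(G)$ correspond bijectively to the words of length $i_0+j_0+n+(n-1)p$ in $L(G')$, where $i_0=p-l$ and $j_0=r$. Counting the former is #P-hard, already for nondeterministic automata over two letters [1]. Under the uniform model, that count is a known multiple of the probability in the statement. ∎

**The gap in the earlier argument:** The proof in [1] assumes that when a word is split at two different points, the factor between them is generated by some nonterminal. Weak ambiguity does not imply this.

Take a grammar that parses $abcd$ both as $a(b(cd))$ and as $((ab)c)d$, with one nonterminal for each factor that occurs. Its nonterminals generate distinct single words, so it is weakly ambiguous. No nonterminal generates $bc$.

## 4 Conclusion

We have classified ergodic Markov and hidden Markov sources under permutation equalities, for every group that can exchange any two letters. For these groups, perfect sampling, almost perfect sampling, exact counting and approximate counting are all polynomial or all intractable, assuming NP ≠ RP. For every other group, some source separates sampling from exact counting. We have also shown that weak ambiguity gives no advantage for exact inference.

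The classification has limits. It does not cover plain equalities, that is, the trivial group. For groups that are only transitive, it leaves open some sources with forbidden words. Our hard instances may also tie many positions to the same letter, so bounding the number of repetitions is a separate problem.

## References

1. S. Rivaud and F. Pachet. Sampling Markov models under constraints: complexity results for binary equalities and grammar membership. arXiv:1711.10436, 2017.
2. A. Papadopoulos, F. Pachet, P. Roy and J. Sakellariou. Exact sampling for regular and Markov constraints with belief propagation. *CP*, 2015.
3. A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM* 60, 2013.
4. M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42, 2013.
5. J.-Y. Cai, X. Chen and P. Lu. Nonnegative weighted #CSP: an effective complexity dichotomy. *SIAM J. Comput.* 45, 2016.
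6. M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.
7. M. Dyer, L. A. Goldberg and M. Jerrum. An approximation trichotomy for Boolean #CSP. *J. Comput. Syst. Sci.* 76, 2010.
8. X. Chen, M. Dyer, L. A. Goldberg, M. Jerrum, P. Lu, C. McQuillan and D. Richerby. The complexity of approximating conservative counting CSPs. *J. Comput. Syst. Sci.* 81, 2015.
9. M. Backens, A. Bulatov, L. A. Goldberg, C. McQuillan and S. Živný. Boolean approximate counting CSPs with weak conservativity, and implications for ferromagnetic two-spin. arXiv:1804.04993.
10. A. Galanis, L. A. Goldberg and M. Jerrum. Approximately counting H-colourings is #BIS-hard. *SIAM J. Comput.* 45, 2016.
11. J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
12. A. Bulatov and M. Grohe. The complexity of partition functions. *Theoret. Comput. Sci.* 348, 2005.
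13. M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures Algorithms* 17, 2000.
14. J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63, 2016.
15. P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
16. K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51, 2022.
17. A. Amarilli, M. Monet, P. Raphaël and S. Salvati. On the complexity of language membership for probabilistic words. *STACS*, 2026.
18. K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026.
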